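# On Strict Convexity and the Almost Sure Failure of Strong Convergence of the Proximal Point Algorithm: An Example in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** On an infinite dimensional separable Hilbert space we construct a lower semicontinuous convex function $g$ such that the inclusion $y\in\partial g(x)$ has exactly one solution for every $y$, and with the following property. For all $y$ outside a set which is null for every nondegenerate Gaussian measure, the proximal point algorithm converges weakly but not strongly from *every* initial point other than the solution. The step sizes are arbitrary, provided that their partial sums tend to infinity with bounded consecutive ratios. The same behavior occurs for the gradient method with unit step, applied to a strictly convex function with nonexpansive gradient. Thus strong convergence, although it holds for Baire generic $y$, can have probability zero. In particular, a conjecture of Butnariu, Iusem and Zălinescu is false.

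*Keywords:* Proximal point algorithm, strong convergence, strict convexity, total convexity, Gauss null set

*Mathematics Subject Classification:* Primary: 90C25, 47J25; Secondary: 46G05, 47H05, 90C48

## 1. Introduction

This paper asks how exceptional it is for the proximal point algorithm to converge weakly but not strongly. Let $X$ be a real Hilbert space, let $g:X\to(-\infty,+\infty]$ be proper, lower semicontinuous and convex, and let $y\in X$. The algorithm solves the inclusion
$$y\in\partial g(x)\tag{1}$$
by choosing $x^0\in X$ and step sizes $\lambda_n>0$ and computing
$$x^n=\arg\min\Big\{g(x)-\langle y,x\rangle+\tfrac1{2\lambda_n}\|x-x^{n-1}\|^2\Big\},\qquad n\ge1.\tag{2}$$
Put $t_n=\lambda_1+\dots+\lambda_n$. We call the step sizes *admissible* if $t_n\to\infty$ and $\sup_n t_{n+1}/t_n<\infty$. This covers all bounded sequences with divergent sum, as well as $\lambda_n=n^s$ with $s>0$ and $\lambda_n=c^n$ with $c>1$.

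If (1) is solvable and $t_n\to\infty$, then (2) converges weakly to a solution (Rockafellar [17], Brézis and Lions [9]). Güler [12], building on an example of Baillon [2], showed that the convergence need not be strong. Further examples were derived in [4] from the work of Hundal [13]. Bauschke and Tung recently obtained simpler ones, which also cover Cesàro means [5] and accelerated methods [6]. These constructions concern a specially designed problem together with suitably chosen initial points.

In the positive direction, Butnariu, Iusem and Zălinescu [10, Theorem 4.5] proved strong convergence for totally convex objectives. They also showed that total convexity of $g$ at $x$ makes the conjugate $g^*$ Fréchet differentiable at the points of $\partial g(x)$ [10, Proposition 3.4]. When $g^*$ is finite, a theorem of Asplund [1] provides this differentiability, and with it strong convergence, for a dense $G_\delta$ set of right-hand sides $y$. So an arbitrarily small change of $y$ removes the pathology. These facts lead to three questions.

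1) (Butnariu, Iusem and Zălinescu [10, Subsection 4.7]) Does the algorithm converge strongly to the zero of a maximal monotone operator whose inverse is point-to-point near the origin? The conjecture in [10] is that it does.

2) If (1) has a unique solution, is the convergence strong from at least one other initial point?

3) Does a *random* perturbation of $y$ restore strong convergence with probability one, or at least with positive probability?

We show that a single function answers all three in the negative. On any infinite dimensional separable Hilbert space there is a $g$, allowed to take the value $+\infty$, such that $\partial g$ is a bijection of its domain onto $X$ and the following holds. *For every $y$ outside a Gauss null set and for all admissible step sizes, the only strongly convergent sequence generated by (2) is the constant one* (Theorem 4.4). The exceptional set does not depend on the Gaussian measure, the initial point or the admissible step sizes. Corollary 4.5 gives two versions with real valued differentiable objectives: one for the gradient method with unit step, and one for (2) with $y$ in a ball. Proposition 4.6 shows that neither the exceptional set nor the restriction on the step sizes can be dropped.

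We know of no earlier answer to 2) or 3). The closest result to 3) is due to Matoušek and Matoušková [14] (see also [15] and [7, Chapter 6]). They found a continuous convex function on $\ell^2$ which is Fréchet differentiable only on a Gauss null set. For the conjugate of that function, almost every problem (1) has a minimizing sequence which does not converge strongly. This does not decide the behavior of the algorithm: a positive definite compact quadratic form has such minimizing sequences, yet its proximal sequences converge strongly.

Two ideas are borrowed. The first is a trajectory which turns through successive coordinate planes by square summable angles, as in [2], [11] and [13]. The second, from [14] and [15], is to attach a new orthonormal direction to each of many small regions and to use square summability on finite dimensional affine subspaces. The new ingredients are a convex coupling through which $y$ itself selects a trajectory that it hardly disturbs, and a mechanism by which the first proximal step sends every nontrivial initial point close to the beginning of such a trajectory.

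Section 2 contains the basic trajectory. The function $g$ and the exceptional set are constructed in Section 3. Section 4 analyzes the algorithm and answers the three questions.

## 2. Proximal Sequences and a Slow Polygonal Trajectory

**2.1.** From now on $X$ is real, separable and infinite dimensional. We use the following standard fact [16, Proposition 2.8]. A continuous convex function on $X$ is Gâteaux differentiable at $v$ if and only if some selection of its subdifferential is norm-to-weak continuous at $v$. The same holds for Fréchet differentiability and norm-to-norm continuity.

A Gaussian measure on $X$, with arbitrary mean, is *nondegenerate* if it is not carried by a closed affine hyperplane. Its Cameron–Martin space is then dense in $X$, and translations by elements of that space preserve its null sets [8, Sections 2.4 and 3.6]. A Borel set is *Gauss null* if it is null for every nondegenerate Gaussian measure.

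**2.2.** For a sequence generated by (2), define the residuals and the averages
$$q^n=\frac{x^{n-1}-x^n}{\lambda_n},\qquad \tilde x^n=\frac1{t_n}\sum_{r=1}^n\lambda_rx^r .$$
Then $y+q^n\in\partial g(x^n)$. Estimates like the first one below go back to [9] and [12]. For constant steps the second one is contained in [5, Theorem 3.1].

**Lemma.** *If $\bar x$ solves (1) and $t_n\to\infty$, then $\|q^n\|\le\|x^0-\bar x\|/t_n$ and $\|\tilde x^n-x^n\|\to0$.*

**Proof.** For $n\ge 1$ let $\Delta_n=g(x^n)-g(\bar x)-\langle y,x^n-\bar x\rangle\ge0$. The subgradient inequality at $x^n$ gives
$$\|x^{n-1}-\bar x\|^2-\|x^n-\bar x\|^2\ge\lambda_n^2\|q^n\|^2+2\lambda_n\Delta_n ,$$
and $\Delta_{n-1}-\Delta_n\ge\lambda_n\|q^n\|^2$ for $n\ge2$. Put $t_0=\Delta_0=0$ and $s_n=t_n^2-t_{n-1}^2$. At step $n$ the quantity $\|x^n-\bar x\|^2+2t_n\Delta_n$ therefore drops by at least $s_n\|q^n\|^2$. Hence $\sum_ns_n\|q^n\|^2\le\|x^0-\bar x\|^2$. Monotonicity of $\partial g$ gives $\langle q^{n-1}-q^n,q^n\rangle\ge0$, so $\|q^n\|$ is nonincreasing, and the first assertion follows.

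Next, $\tilde x^n-x^n=t_n^{-1}\sum_{r\le n}\lambda_rt_{r-1}q^r$ and $\lambda_rt_{r-1}\le s_r$. By the Cauchy–Schwarz inequality, for every $R$,
$$\limsup_n\|\tilde x^n-x^n\|\le\Big(\sum_{r>R}s_r\|q^r\|^2\Big)^{1/2}.$$
The right side tends to zero as $R\to\infty$. □

**2.3.** Throughout the paper,
$$\eta_k=2^{-k^6},\qquad w_m=2^{-m^2}.$$
Let $\ell^1_m$ be the space of absolutely summable sequences indexed by the integers $k\ge m$, with unit vectors $e_k$ and norm $\|\cdot\|_1$. On this space, too, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and inner product. We need a trajectory of Baillon's type with explicit bounds on the forces acting on each coordinate and on the time during which they act.

**Proposition.** *For each integer $m\ge100$ there are a convex function $h_m:\ell^1_m\to\mathbb R$ and a continuous piecewise affine path $u:[0,\infty)\to\ell_m^1$ with $u(0)=\frac14w_me_m$ and with the following properties, where $-p(t)$ is the right derivative of $u$:*

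*(i) $h_m(\zeta)\ge h_m(u(t))+\langle p(t),\zeta-u(t)\rangle$ for all $\zeta$ and $t$;*

*(ii) $|h_m(u(0))|\le w_m/4$, $\ |p_k(t)|\le\frac12\eta_k^4$, and $|h_m(\zeta)-h_m(\zeta')|\le\frac12\sum_k\eta_k^4|\zeta_k-\zeta'_k|$;*

*(iii) $\|u(t)\|\ge w_m/8$, $\ \|u(t)\|_1\le w_m/2$, and $u_k(t)=0$ for $t\ge\eta_k^{-11/2}$;*

*(iv) $\|p(t)\|\le\min\{\eta_m,1/t\}$;*

*(v) if $0<s_0<s_1<\cdots$ and $s_n/s_{n-1}\le2^m$ for all $n$, then $\sum_n\big(\int_{s_{n-1}}^{s_n}\|p(t)\|\,dt\big)^2\le w_m^2/m$.*

**Proof.** Let $c=w_m/4$. For integers $k\ge m$ and $k^3\le i<(k+1)^3$ put
$$\theta_i=\frac{\pi}{2((k+1)^3-k^3)},\qquad\gamma^i=\cos\big((i-k^3)\theta_i\big)e_k+\sin\big((i-k^3)\theta_i\big)e_{k+1}.$$
Then $\theta_i\ge1/i$ and $\sum_i\theta_i^2\le\frac{\pi^2}{12}\sum_{k\ge m}\frac1{k(k+1)}\le\frac1m$. Define
$$r_{m^3}=c,\qquad r_{i+1}=(1-\theta_i^2)r_i,\qquad u^i=r_i\gamma^i,\qquad d^i=u^i-u^{i+1}.$$
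The angle between $\gamma^i$ and $\gamma^{i+1}$ is $\theta_i$. Therefore
$$0.99c\le r_i\le c,\qquad \frac c{2i}\le\|d^i\|\le2c\theta_i\le c.\tag{3}$$

We claim that
$$\langle d^i,u^{i+1}-u^l\rangle\ge c^2i^{-5}\qquad(l\ge i+2).\tag{4}$$
With $k$ as above, write $\gamma^{i+1}=\cos\alpha\,e_k+\sin\alpha\,e_{k+1}$, where $0<\alpha\le\pi/2$. Let $\hat\gamma=\sin\alpha\,e_k-\cos\alpha\,e_{k+1}$. Then
$$d^i=(r_i\cos\theta_i-r_{i+1})\gamma^{i+1}+r_i\sin\theta_i\,\hat\gamma ,$$
and the first coefficient is at least $r_i\theta_i^2/2$. We have $\langle\hat\gamma,u^{i+1}\rangle=0$. Also $\langle\hat\gamma,u^l\rangle\le0$, because $\gamma^l$ either lies further along the same quarter circle, or is nonnegative with vanishing $k$-th coordinate. Finally, $\langle\gamma^{i+1},u^{i+1}-u^l\rangle\ge r_{i+1}-r_{i+2}=r_{i+1}\theta_{i+1}^2$. So the left side of (4) is at least $c^2/(4(i+1)^4)$, which proves the claim.

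Put
$$T_i=2^{5i^2},\qquad A_i=\sum_{l\ge i}\frac{\|d^l\|^2}{T_l}\le\frac{2c^2}{T_i},\qquad\varphi_i(\zeta)=A_{i+1}+\frac{\langle d^i,\zeta-u^{i+1}\rangle}{T_i}.$$
Then $\varphi_i(u^l)=A_l$ for $l=i$ and $l=i+1$. For $l\ge i+2$, (4) gives
$$\varphi_i(u^l)\le\frac{2c^2}{T_{i+1}}-\frac{c^2}{i^5T_i}<0<A_l .$$
For $l<i$, (3) gives
$$\varphi_i(u^l)\le A_i+\frac{2c^2}{T_i}\le A_i+\frac{\|d^{i-1}\|^2}{T_{i-1}}=A_{i-1}\le A_l .$$
Thus $h_m:=\sup_i\varphi_i$ satisfies $h_m(u^l)=A_l$. By convexity, $h_m=\varphi_i$ on the segment $[u^i,u^{i+1}]$.

Let $\tau_i=\sum_{m^3\le l<i}T_l$, and let $u$ traverse $[u^i,u^{i+1}]$ at constant speed during $[\tau_i,\tau_{i+1}]$. On $[\tau_i,\tau_{i+1})$ we have $p(t)=d^i/T_i$, which proves (i).

The $k$-th coordinate of $d^i$ vanishes unless $(k-1)^3\le i<(k+1)^3$. Since $k\ge100$, we have
$$2^{-5(k-1)^6}\le\tfrac12\eta_k^4,\qquad \tau_{(k+1)^3}\le2^{5(k+1)^6}\le\eta_k^{-11/2}.$$
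Together with (3), these inequalities give the finiteness of $h_m$, (ii) and (iii). Property (iv) follows from $\|d^i\|\le c$ and $\tau_{i+1}\le2T_i$.

For (v), note that $\tau_{i+1}/\tau_i>2^m$ when $i>m^3$. Hence each $(s_{n-1},s_n)$ meets at most two of the intervals $(\tau_i,\tau_{i+1})$. The sum in (v) is therefore at most $2\sum_i\|d^i\|^2\le8c^2/m$. □

## 3. The Function $g$ and Its Regular Right-Hand Sides

**3.1.** Let $V=\mathbb R^{12}$. For integers $k\ge m\ge100$, label by a finite set $J_{m,k}$ the closed cubes $Q_j$ of side $\eta_k$ in the grid subdivision of $[-m,m]^{12}$. We take the label sets pairwise disjoint and put $J_m=\bigcup_{k\ge m}J_{m,k}$. Identify $X$ with the orthogonal sum
$$X=V\oplus\bigoplus_{m\ge100}X_m,\qquad X_m=\ell^2(J_m).$$
Let $P_V$ and $P_m$ be the projections onto the summands. Let $\hat e_j$ be the unit vectors of the blocks $X_m$, and write $v_j=\langle v,\hat e_j\rangle$.

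Choose $b_m\in\{0\}\cup\{\hat e_j:j\in J_l,\ l<m\}$ so that $0$ and each $\hat e_j$ occur as $b_m$ for infinitely many $m$. Fix a unit vector $a_0\in V$ and define $\Pi_m:X\to V$ by
$$\Pi_mv=P_Vv+\langle v,b_m\rangle a_0 .$$
Then $\|\Pi_m\|\le2$, the map $\Pi_m$ is the identity on $V$, and
$$P_m\Pi_l^*=0\qquad(l\le m).\tag{5}$$
Moreover,
$$\text{if }v\ne0,\text{ there is }\kappa>0\text{ such that }\|\Pi_mv\|=\kappa\text{ for infinitely many }m.\tag{6}$$
Indeed, use those $m$ with $b_m=0$ if $P_Vv\ne0$. Otherwise use those with $b_m=\hat e_j$, for one $j$ such that $v_j\ne0$.

**3.2.** For $a\in V$ let $\psi_j(a)=\operatorname{dist}(a,Q_j)^2$. The gradient of $\psi_j$ is $2$-Lipschitz and satisfies $\|\nabla\psi_j\|=2\sqrt{\psi_j}$. The function
$$\|a\|^2-\psi_j(a)=\max_{a'\in Q_j}\big(2\langle a,a'\rangle-\|a'\|^2\big)$$
is convex.

On the weakly compact convex set $K_m=\{\xi\in X_m:\|\xi\|_1\le w_m\}$ define
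$$S_m\xi=\tfrac14w_me_m+\sum_{k\ge m}\Big(\sum_{j\in J_{m,k}}\xi_j\Big)e_k\in\ell^1_m,$$
$$B_m(\xi)=h_m(S_m\xi)+\sum_{k\ge m}\eta_k^6\Big(2|(S_m\xi)_k|+\tfrac12\sum_{j\in J_{m,k}}\xi_j^2\Big).$$
The function $B_m$ is strictly convex. By Proposition 2.3(ii), $|B_m|\le2w_m$ and
$$|B_m(\xi)-B_m(\xi')|\le\sum_{k\ge m}\eta_k^4\sum_{j\in J_{m,k}}|\xi_j-\xi_j'|.\tag{7}$$
Since the sets $J_{m,k}$ are finite, $B_m$ is weakly continuous on $K_m$.

For $v\in X$ and $\xi\in K_m$ put
$$\Lambda_m(v,\xi)=\langle v,\xi\rangle+2w_m\|\Pi_mv\|^2-\sum_{j\in J_m}|\xi_j|\psi_j(\Pi_mv)-B_m(\xi).$$
This is strictly concave and weakly upper semicontinuous in $\xi$, so it has a unique maximizer $\xi^m(v)\in K_m$. We define
$$\Psi_m(v)=\Lambda_m(v,\xi^m(v)),\qquad\Psi=\sum_{m\ge100}\Psi_m,\qquad g=\Psi^*.\tag{8}$$

Compare $\xi^m(v)$ with the vector obtained by setting its $j$-th coordinate equal to zero. For $j\in J_{m,k}$, (7) gives
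$$\xi^m_j(v)\ne0\ \Longrightarrow\ v_j\operatorname{sgn}\xi^m_j(v)\ge\psi_j(\Pi_mv)-\eta_k^4.\tag{9}$$
So a coordinate of $\xi^m(v)$ is switched off when its cube is far from $\Pi_mv$.

**3.3.** We first show that (1) is uniquely solvable for this $g$.

**Proposition.** *The function $\Psi$ is finite, continuous, strictly convex and Gâteaux differentiable on $X$, with*
$$\nabla\Psi(v)=\sum_m\Big[\xi^m(v)+\Pi_m^*\Big(4w_m\Pi_mv-\sum_{j\in J_m}|\xi^m_j(v)|\nabla\psi_j(\Pi_mv)\Big)\Big].\tag{10}$$
*Consequently $g^*=\Psi$, and $\partial g$ is a bijection of its domain onto $X$ with inverse $\nabla\Psi$.*

**Proof.** Since $\|\xi\|_1\le w_m$ and each $\|\cdot\|^2-\psi_j$ is convex, $\Lambda_m(\cdot,\xi)-w_m\|\Pi_m\cdot\|^2$ is convex. Hence so is $\Psi_m-w_m\|\Pi_m\cdot\|^2$.

Let $G_m(v,\xi)$ be the gradient of $\Lambda_m$ in $v$. It is Lipschitz in $v$, uniformly in $\xi\in K_m$. Since $\sqrt{\psi_j(a)}\le\|a\|+4m$ for $j\in J_m$, there is an absolute constant $C$ with
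$$|\Lambda_m(v,\xi)|\le Cw_m(m+\|v\|)^2,\qquad\|G_m(v,\xi)\|\le Cw_m(m+\|v\|).$$
Thus the series in (8) and (10) converge uniformly on bounded sets, and $\Psi$ is continuous. It is strictly convex because $\sum_mw_m\|\Pi_m\cdot\|^2$ is positive definite, by (6).

The $m$-th term of (10) is $G_m(v,\xi^m(v))$, which belongs to $\partial\Psi_m(v)$. By Subsection 2.1, it remains to show that this term is norm-to-weak continuous in $v$.

Let $v^r\to v$, and write $\xi^r=\xi^m(v^r)$, $\xi=\xi^m(v)$ and $a=\Pi_mv$. The functions $\Lambda_m(v^r,\cdot)$ converge uniformly on $K_m$, so $\{\xi^r\}$ is a maximizing sequence for $\Lambda_m(v,\cdot)$. By uniqueness of the maximizer, $\xi^r\to\xi$ weakly. All terms of $\Lambda_m(v,\cdot)$ other than the sum over $j$ are weakly continuous, whence
$$\sum_j\psi_j(a)|\xi_j^r|\to\sum_j\psi_j(a)|\xi_j|.$$
The summands are nonnegative and converge termwise. So $\varepsilon_r:=\sum_j\psi_j(a)\big||\xi^r_j|-|\xi_j|\big|$ tends to zero. By the Cauchy–Schwarz inequality,
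$$\sum_j\big||\xi_j^r|-|\xi_j|\big|\,\|\nabla\psi_j(a)\|\le2\sqrt{2w_m\varepsilon_r}\to0.$$
Hence $G_m(v,\xi^r)$, and with it $G_m(v^r,\xi^r)$, converges weakly to $G_m(v,\xi)$.

Finally, $\partial g$ is the inverse of $\nabla\Psi$, and $\nabla\Psi$ is injective by strict convexity. □

**3.4.** For $y\in X$ and $j\in J_m$ put $\rho_j=\operatorname{dist}(\Pi_my,Q_j)$. We call $y$ *$m$-regular* if for every $k\ge m$ there is an index $j(k)\in J_{m,k}$ such that
$$\Pi_my\in Q_{j(k)},\qquad|y_{j(k)}|\le\eta_k^6,\tag{11}$$
$$|y_j|+\eta_k^4\le\rho_j^3\qquad\text{for all }j\in J_{m,k}\setminus\{j(k)\}.\tag{12}$$
The indices $j(k)$ form the *branch* selected by $y$ in the block $X_m$. Let $N$ be the Borel set of those $y$ which fail to be $m$-regular for infinitely many $m$.

**Proposition.** *The set $N$ is Gauss null, and it meets every translate of $V$ in a set of twelve dimensional Lebesgue measure zero.*

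**Proof.** Let $z\in X$, and let $L:V\to X$ be linear with $\|Ls-s\|\le\|s\|/4$. We show that $z+Ls\notin N$ for almost every $s\in V$. Taking $Ls=s$ then gives the second assertion.

It suffices to consider $\|s\|\le R$ for a fixed $R$. For $y=z+Ls$ we have
$$|y_j|\le\beta_j:=|z_j|+R\|L^*\hat e_j\|,\qquad\sum_j\beta_j^2<\infty,$$
because $L$ has finite rank. Also $\|\Pi_mLs-s\|\le\|s\|/2$. So the affine bijections $s\mapsto\Pi_m(z+Ls)$ have Jacobian at least $2^{-12}$, and they send the ball $\|s\|\le R$ into a cube $Q$ independent of $m$.

For each $m$ consider two kinds of subsets of $Q$. The constants $C$ below do not depend on $m$, $k$ or $j$.

(a) For $k\ge m$, the points within distance $2\eta_k^{4/3}$ of a hyperplane of the grid of side $\eta_k$. This set has volume at most $C\eta_k^{1/3}$.

(b) For $j\in J_{m,k}$ with $\beta_j>\eta_k^6$, the points $a$ with $\operatorname{dist}(a,Q_j)^3\le2\beta_j$. They lie in a cube of side $\eta_k+2(2\beta_j)^{1/3}\le C\beta_j^{1/6}$, so this set has volume at most $C\beta_j^2$.

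The sum of all these volumes, over all $m$, is finite. By the Borel–Cantelli lemma, for almost every $s$ the following holds for all large $m$: the point $\Pi_my$ lies in $(-m,m)^{12}$ and avoids all the sets attached to $m$.

For such $m$ and for $k\ge m$, let $Q_{j(k)}$ be the cube containing $\Pi_my$. By (b), $\beta_{j(k)}\le\eta_k^6$, which gives (11). For any other $j\in J_{m,k}$, (a) gives $\rho_j^3\ge8\eta_k^4$. By (b), either $\beta_j\le\eta_k^6$ or $\beta_j<\rho_j^3/2$. In both cases (12) holds.

Now let $\mu$ be a nondegenerate Gaussian measure. By density, we may choose $L$ with range in its Cameron–Martin space. Tonelli's theorem gives $\int_V\mu(N-Ls)\,ds=0$. Thus $\mu(N-Ls)=0$ for some $s$, and therefore $\mu(N)=0$. □

## 4. Failure of Strong Convergence

**4.1.** Let $g$ be given by (8), and write $x(y)=\nabla\Psi(y)$ for the solution of (1). Fix $y\notin N$, admissible step sizes and an initial point $x^0\ne x(y)$. Constants $C$ may now depend on these data, but not on $m$, $n$, $j$ or $t$.

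With $v^n=y+q^n$, Lemma 2.2 gives
$$x^n=\nabla\Psi(v^n),\qquad\|q^n\|\le C/t_n\qquad(n\ge1).\tag{13}$$
If $q^1$ were zero, we would have $x^0=x^1=x(y)$. So $q^1\ne0$. By (6) there are $\kappa>0$ and an infinite set $M$ such that
$$\|\Pi_mq^1\|=\kappa\qquad(m\in M).\tag{14}$$
The symbol $o(\cdot)$ refers to $m\to\infty$ within $M$.

For $j\in J_{m,k}$ put $\delta_j=|y_j|+\eta_k^4$. Choose $m_0$ such that, for all $m\ge m_0$, the point $y$ is $m$-regular and $\delta_j\le4^{-3}$ on $J_m$. For these $m$, (11) and (12) give
$$\delta_j\le2\eta_m^4\ \text{ on the branch},\qquad\delta_j\le\min\{\rho_j^3,\rho_j^2/4\}\ \text{ off the branch}.\tag{15}$$
Since $\|\Pi_m\|\le2$, we also have
$$\rho_j^2/2-4\|q^n\|^2\le\psi_j(\Pi_mv^n)\le(\rho_j+2\|q^n\|)^2.\tag{16}$$

Call $j\in J_m$ *active at step $n$* if $\xi_j^m(v^n)\ne0$. For such $j$, (9) yields
$$q_j^n\operatorname{sgn}\xi_j^m(v^n)\ge\psi_j(\Pi_mv^n)-\delta_j.\tag{17}$$
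Off the branch, (15)–(17) imply $\rho_j^2\le4\|q^n\|+16\|q^n\|^2$. On the branch, $\rho_j=0$. Thus, for all $m\ge m_0$ and all $j\in J_m$ active at step $n$,
$$\rho_j^2\le C/t_n,\qquad\|\nabla\psi_j(\Pi_mv^n)\|\le Ct_n^{-1/2}.\tag{18}$$

We now look at a single block $X_m$, with $m\in M$ and $m\ge m_0$. Abbreviate $w=w_m$ and $\xi^n=\xi^m(v^n)$, and put
$$\chi^m=4\sum_{l>m}w_lP_m\Pi_l^*\Pi_ly,\qquad z^n=P_mx^n-\chi^m\quad(n\ge0).$$
Apply $P_m$ to (10), and use (5), (13), and (18) for the blocks $l>m$. We obtain, for $n\ge1$,
$$z^n=z^{n-1}-\lambda_nP_mq^n,\qquad z^n=\xi^n+E^n,\qquad\|E^n\|\le Cw_{m+1}t_n^{-1/2}.\tag{19}$$
Observe that $w_{m+1}=o(w)$ and $\|z^0\|=o(1)$.

**4.2.** Let $n_*$ be the first index with $t_{n_*}\ge w^{-5}$. For large $m$, admissibility gives $n_*>1$ and $t_{n_*}\le Cw^{-5}$. The next lemma shows that by step $n_*$ the block has lost all memory of the initial point. This is where (14) is used.

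**Lemma.** $\|z^{n_*}\|=o(w)$.

**Proof.** Let $j\in J_m$ be active at step $n_*$. All estimates below are uniform in such $j$. By (15) and (18),
$$\rho_j=o(1),\qquad t_{n_*}\delta_j\le Ct_{n_*}^{-1/2}+2t_{n_*}\eta_m^4=o(w).\tag{20}$$

We first show that $\xi_j^1=0$ when $m$ is large. By (14),
$$\operatorname{dist}(\Pi_mv^1,Q_j)\ge\kappa-\rho_j-\operatorname{diam}Q_j=\kappa-o(1).$$
If $\xi^1_j\ne0$, then (17) and (19) would give
$$|\xi^1_j|\le\|z^0\|+\|E^1\|-\lambda_1\big(\psi_j(\Pi_mv^1)-\delta_j\big)\le-\lambda_1\kappa^2+o(1)<0,$$
which is impossible.

Let $\sigma=\operatorname{sgn}\xi_j^{n_*}$, and let $n'\in[1,n_*)$ be the last index with $\sigma\xi_j^{n'}\le0$. For $n'<n\le n_*$, (17) gives $\sigma q_j^n\ge-\delta_j$. By (19) and (20),
$$|\xi_j^{n_*}|=\sigma\xi_j^{n'}+\sigma\big(E_j^{n'}-E_j^{n_*}\big)-\sum_{n=n'+1}^{n_*}\lambda_n\sigma q_j^n\le Cw_{m+1}+t_{n_*}\delta_j=o(w).$$
Therefore $\|\xi^{n_*}\|^2\le\|\xi^{n_*}\|_1\sup_j|\xi_j^{n_*}|=o(w^2)$. Since $\|E^{n_*}\|=o(w)$, the lemma follows. □

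**4.3.** From step $n_*$ on, the block follows a copy of the trajectory of Proposition 2.3, placed on the branch selected by $y$. Let $\Gamma$ be the linear map sending $e_k$ to $\hat e_{j(k)}$; it preserves both $\|\cdot\|$ and $\|\cdot\|_1$. Put
$$U(t)=\Gamma(u(t)-u(0)),\qquad\tilde p(t)=\Gamma p(t).$$
Then $U(t)\in K_m$ and $S_mU(t)=u(t)$.

**Lemma.** $\sup_{n\ge n_*}\|z^n-U(t_n)\|=o(w)$.

**Proof.** Let $\varepsilon(t)$ be the sum of $\eta_k^6$ over those $k$ for which $u_k(t)\ne0$. By Proposition 2.3(iii),
$$\int_0^\infty\varepsilon(t)\,dt\le\sum_{k\ge m}\eta_k^{1/2}=o(w).\tag{21}$$

*Claim.* For all $n\ge1$ and $t\ge0$,
$$\langle P_mq^n-\tilde p(t),\xi^n-U(t)\rangle\ge-8w\big(\|q^n\|^2+\varepsilon(t)\big).\tag{22}$$

To prove the claim, write $U=U(t)$, $p=p(t)$, $\Delta=\xi^n-U$ and $\psi_j=\psi_j(\Pi_mv^n)$. The inequality $\Lambda_m(v^n,\xi^n)\ge\Lambda_m(v^n,U)$ reads
$$\langle y+q^n,\Delta\rangle\ge\sum_j\psi_j\big(|\xi_j^n|-|U_j|\big)+B_m(\xi^n)-B_m(U).$$
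Define
$$\sigma_k=\begin{cases}2\eta_k^6\operatorname{sgn}u_k(t)&\text{if }u_k(t)\ne0,\\ y_{j(k)}-\eta_k^6U_{j(k)}&\text{if }u_k(t)=0.\end{cases}$$
By (11), $|\sigma_k|\le2\eta_k^6$. So in both cases $\sigma_k$ is a subgradient of $2\eta_k^6|\cdot|$ at $u_k(t)$. Together with Proposition 2.3(i), this gives
$$B_m(\xi^n)-B_m(U)\ge\sum_k(p_k+\sigma_k)\sum_{j\in J_{m,k}}\Delta_j+\sum_k\eta_k^6U_{j(k)}\Delta_{j(k)}.$$
Put $\alpha_k=\sigma_k+\eta_k^6U_{j(k)}-y_{j(k)}$. Since $U$ is supported on the branch, the left side of (22) is at least
$$\sum_k\Big(\alpha_k\Delta_{j(k)}-\psi_{j(k)}|U_{j(k)}|\Big)+\sum_k\ \sum_{j\in J_{m,k}\setminus\{j(k)\}}\big(\psi_j-|p_k+\sigma_k-y_j|\big)|\xi_j^n|.$$

We have $\alpha_k=0$ if $u_k(t)=0$, and $|\alpha_k|\le4\eta_k^6$ otherwise. Also $|\Delta_{j(k)}|\le2w$, and $\psi_{j(k)}\le4\|q^n\|^2$ by (16). So the first sum is at least $-8w\varepsilon(t)-4w\|q^n\|^2$.

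Off the branch, Proposition 2.3(ii), (15) and (16) give
$$|p_k+\sigma_k-y_j|\le\delta_j\le\psi_j+4\|q^n\|^2 .$$
So the second sum is at least $-4w\|q^n\|^2$. This proves the claim.

Now put $D^n=z^n-U(t_n)$. For $n>n_*$ let
$$I_n=[t_{n-1},t_n],\qquad L_n=\int_{I_n}\|p(t)\|\,dt,\qquad F^n=D^{n-1}-D^n=\int_{I_n}\big(P_mq^n-\tilde p(t)\big)dt .$$
Note that
$$\int_{I_n}\|P_mq^n-\tilde p(t)\|\,dt\le\lambda_n\|P_mq^n\|+L_n\le\|F^n\|+2L_n .$$
For $t\in I_n$ we decompose
$$D^n=\big(\xi^n-U(t)\big)+\big(U(t)-U(t_n)\big)+E^n,$$
where the middle term has norm at most $L_n$. Integrating (22) over $I_n$, we get
$$\langle F^n,D^n\rangle\ge-8w\int_{I_n}\big(\|q^n\|^2+\varepsilon(t)\big)dt-\big(\|F^n\|+2L_n\big)L_n-\|F^n\|\,\|E^n\|.$$

By (13) and Proposition 2.3(iv), $\|F^n\|\le C\int_{I_n}t^{-1}dt$. By (13) and (19), $\|q^n\|^2\le Ct^{-3/2}$ and $\|E^n\|\le Ct^{-1/2}$ for $t\in I_n$. We also have
$$\|D^{n-1}\|^2-\|D^n\|^2=\|F^n\|^2+2\langle F^n,D^n\rangle,\qquad\|F^n\|^2-2\big(\|F^n\|+2L_n\big)L_n\ge-5L_n^2 .$$
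Combining these facts,
$$\|D^n\|^2\le\|D^{n-1}\|^2+5L_n^2+C\int_{I_n}\big(t^{-3/2}+w\varepsilon(t)\big)dt.$$

For large $m$, admissibility gives $t_n/t_{n-1}\le2^m$, so Proposition 2.3(v) applies. Summing over $n$, and using $t_{n_*}\ge w^{-5}$ and (21), we obtain
$$\sup_{n\ge n_*}\|D^n\|^2\le\|D^{n_*}\|^2+\frac{5w^2}m+Cw^{5/2}+o(w^2).$$
Finally, $\|U(t_{n_*})\|\le\eta_mt_{n_*}=o(w)$ by Proposition 2.3(iv). Hence $\|D^{n_*}\|=o(w)$ by Lemma 4.2, and the proof is complete. □

**4.4.** We can now state and prove the main result.

**Theorem.** *Let $X$ be a real, separable, infinite dimensional Hilbert space. There exist a proper lower semicontinuous convex function $g:X\to(-\infty,+\infty]$ and a Borel set $N\subset X$ with the following properties.*

*(i) The conjugate $g^*$ is finite, strictly convex and Gâteaux differentiable on $X$. In particular, for each $y\in X$ the inclusion (1) has exactly one solution $x(y)$.*

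*(ii) The set $N$ is null for every nondegenerate Gaussian measure. It also meets every translate of a fixed twelve dimensional subspace in a Lebesgue null set.*

*(iii) For every $y\in X\setminus N$, every admissible sequence of step sizes and every $x^0\ne x(y)$, the sequence generated by (2) converges weakly to $x(y)$, but*
$$\liminf_{n\to\infty}\|x^n-x(y)\|>0 .$$
*The same is true of the averages $\tilde x^n$.*

**Proof.** Parts (i) and (ii) are Propositions 3.3 and 3.4. In (iii), weak convergence follows from (13), because $\nabla\Psi$ is norm-to-weak continuous.

By Lemma 4.3 we can fix $m\in M$ such that $\|D^n\|\le w/32$ for all $n\ge n_*$. We have
$$P_mx^n=\chi^m-\Gamma u(0)+\Gamma u(t_n)+D^n .$$
By Proposition 2.3(iii), $\Gamma u(t_n)$ tends weakly to zero. Hence $D^n$ has a weak limit $D$, with $\|D\|\le w/32$, and
$$P_m\big(x^n-x(y)\big)=\Gamma u(t_n)+D^n-D .$$
Since $\|u(t_n)\|\ge w/8$, it follows that $\|x^n-x(y)\|\ge w/16$ for all $n\ge n_*$. The assertion on the averages follows from Lemma 2.2. □

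**4.5.** The phenomenon does not depend on the objective being nonsmooth or extended valued.

**Corollary.** *Let $X$ and $N$ be as in Theorem 4.4.*

*(i) There is a strictly convex function $G:X\to\mathbb R$ whose gradient is a nonexpansive bijection of $X$ and which has the following property. For every $y\notin N$ and every $z^0\ne(\nabla G)^{-1}(y)$, the gradient iterates*
$$z^n=z^{n-1}-\big(\nabla G(z^{n-1})-y\big)$$
*converge weakly to $(\nabla G)^{-1}(y)$ and have no strongly convergent subsequence.*

*(ii) For each $R>0$ there is an $R$-Lipschitz, Gâteaux differentiable convex function $g_R:X\to\mathbb R$ with the following property. For $\|y\|<R$, the point $x(y)$ is the only solution of $\nabla g_R(x)=y$. If, in addition, $y\notin N$, then the conclusion of Theorem 4.4(iii) holds with $g_R$ in place of $g$.*

**Proof.** (i) Let $G$ be the Moreau envelope of $g$. Then $G^*=\Psi+\frac12\|\cdot\|^2$, and $\nabla G=I-\operatorname{prox}_g$ is nonexpansive [3, Chapters 12 and 13]. The inverse of $\nabla G$ is $\nabla\Psi+I$. So $\nabla G$ is bijective and $G$ is strictly convex. The points $x^n=z^n-y$ satisfy $x^n=\operatorname{prox}_g(x^{n-1}+y)$. This is (2) with $\lambda_n=1$, and Theorem 4.4 applies.

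(ii) Put $g_R(x)=\max_{\|v\|\le R}\{\langle v,x\rangle-\Psi(v)\}$. This function is $R$-Lipschitz. The maximizer is unique, so $g_R$ is Gâteaux differentiable. For $\|v\|<R$ we have $v=\nabla g_R(x)$ if and only if $x=\nabla\Psi(v)$.

Let $\{x^n\}$ be generated by (2) for $g_R$, where $\|y\|<R$, $y\notin N$ and $x^0\ne x(y)$. By Lemma 2.2, $\|y+q^n\|<R$ for large $n$. Hence a tail of $\{x^n\}$ is a proximal sequence for $g$, and its step sizes are admissible. If $x^n=x(y)$ for some $n\ge1$, then $q^n=\nabla g_R(x^n)-y=0$, and so $x^{n-1}=x(y)$. Since $x^0\ne x(y)$, no term of the sequence equals $x(y)$. Theorem 4.4 therefore applies to the tail, and Lemma 2.2 handles the averages. □

**4.6.** The next proposition shows that Theorem 4.4 needs both an exceptional set and some restriction on the growth of the step sizes. Its first part is the consequence of Asplund's theorem mentioned in the Introduction.

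**Proposition.** *Let $g$ be any proper lower semicontinuous convex function on $X$ whose conjugate is finite and Gâteaux differentiable, and put $x(y)=\nabla g^*(y)$.*

*(i) For all $y$ in a dense $G_\delta$ set, (2) converges strongly for every $x^0$ and all step sizes with $t_n\to\infty$.*

*(ii) For every $x^0$ and every Borel probability measure $\mu$ on $X$, there are step sizes $\lambda_n\ge1$ for which (2) converges strongly for $\mu$-almost every $y$.*

**Proof.** (i) By [1], the continuous convex function $g^*$ is Fréchet differentiable on a dense $G_\delta$ set. At each point $y$ of that set, $\nabla g^*$ is norm-to-norm continuous. By Lemma 2.2, $x^n=\nabla g^*(y+q^n)\to x(y)$.

(ii) Suppose that $\lambda_1,\dots,\lambda_{n-1}$ have been chosen, and fix $y$. By (2), $\|x^n-x^{n-1}\|\le\|x(y)-x^{n-1}\|$. As $\lambda_n\to\infty$, therefore, $q^n\to0$ and $x^n\to x(y)$ weakly. The same norm inequality makes this convergence strong. So we can choose $\lambda_n\ge1$ with
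$$\mu\{y:\|x^n-x(y)\|>1/n\}<2^{-n}.$$
The Borel–Cantelli lemma completes the proof. □

**4.7.** We return to the questions of the Introduction. Questions 2) and 3) are answered by Theorem 4.4. For the function (8), the right-hand sides which admit a nonconstant strongly convergent proximal sequence with admissible steps form a set which is residual, by Proposition 4.6, and yet is contained in the Gauss null set $N$.

For question 1), take $y\notin N$ and $T=\partial g-y$. This operator is maximal monotone, and $T^{-1}=\nabla\Psi(y+\cdot)$ is point-to-point on the whole space. The algorithm (41) of [10], with $f=\frac12\|\cdot\|^2$ and $\omega_k=1$, is (2) with unit steps. It converges strongly from no initial point other than the zero of $T$. All hypotheses of [10, Proposition 4.7] hold here except the norm-to-norm continuity of $T^{-1}$, so that hypothesis cannot be omitted.

The example also bears on Rockafellar's question in [10], which asks how far the finite dimensional equivalence of strict convexity, total convexity and differentiability of the conjugate extends. By (13) and Theorem 4.4, $\Psi$ is not Fréchet differentiable at any $y\notin N$, and so neither is $G^*$. By [10, Proposition 3.4], the function $G$ of Corollary 4.5 is then not totally convex at $(\nabla G)^{-1}(y)$ for any $y\notin N$. This is so although $G$ is strictly convex, has a Lipschitz gradient, and has an everywhere Gâteaux differentiable conjugate.
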